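# How to replay a learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a training run has to be redone when $d$ examples are removed from it? Gunn showed that the outcome can be predicted to any accuracy from a precomputed sketch. His theorem assumes bounds on derivatives of every order, and its overhead can be exponential in $d$.

We show that first derivatives suffice. If a computation built from smooth gates has bounded condition number, then the effect of any $d$ deletions can be predicted to error $\varepsilon$ by re-executing $O(d^2/\varepsilon^2)$ of its gates. The overhead in training and storage is $\tilde O(d^2/\varepsilon^2)$, and one sketch is correct for all deletion sets at once. For this guarantee the storage overhead is optimal. The scheme can also certify its answers with no assumption about the retrained model.

We prove the required conditioning for gradient descent on generalized linear models and on smooth networks of fixed hidden size. In particular, we obtain an unconditional scheme for regularized logistic regression.

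## 1 Introduction

A *data deletion scheme* answers questions about training runs that never took place. Its *precomputation* accompanies one run of a learning algorithm $\mathcal A$ on $n$ examples. Its *prediction* algorithm later receives a set $D$ of at most $d$ examples and a measurement $\phi$ of the $p$ model parameters. It must quickly estimate the value that $\phi$ would have taken after training without $D$.

Influence functions and Newton steps answer such queries with an error that further precomputation does not reduce. Gunn [Gun26] removed this error floor by sketching the Taylor series of $\phi\circ\mathcal A$ in the data weights. He assumes *$\alpha$-stability*: for every $r\ge1$ and $B>0$, the $r$th Taylor coefficient has Frobenius norm at most $\alpha(B)/B^r$. Error $\varepsilon$ then costs an overhead of $\tilde O(\alpha(4\sqrt d)^2/\varepsilon^2)$.

This leaves two problems. Stability constrains training at large complex data weights, and so asks for much more than robustness of the actual run. Also, the motivating applications delete many related examples, such as all the work of one artist, and $\alpha(4\sqrt d)$ can be $2^d$ already for one-dimensional least squares (Section 4.3).

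We address both problems with a scheme that uses no Taylor series. Its parameter is a condition number $L$, the factor by which the computation amplifies small errors made at its nonlinear gates. We prove the following.

- **Polynomial overhead.** The overhead is $\tilde O(L^8d^2/\varepsilon^2)$ for gates of constant arity. The guarantee covers all deletion sets simultaneously, so they may be chosen adaptively (Theorem 1).
- **Certified answers.** If the run that actually took place is well conditioned, then every answer is correct. The scheme abstains only if the counterfactual run is ill conditioned or far away (Theorem 2).
- **The assumption holds.** For gradient descent on smooth convex losses, $L$ is polynomial in the training time. For networks of fixed hidden size and bounded training time, $L$ is independent of $n$ and of the input dimension (Theorem 3).
- **Optimality.** The factor $d^2/\varepsilon^2$ in storage is necessary (Theorem 4).

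### 1.1 Technical overview

**The setting.** We view training followed by measurement as $N$ smooth nonlinear gates joined by arbitrary linear computation. In logistic regression, for instance, there is one gate each time an example is visited. The *transcript* of a run is the list of the arguments of all gates. Let $J$ be the Jacobian of the transcript with respect to errors added to the gates' outputs. We assume that $\|J\|\le L$ in the original and counterfactual runs, and that the two transcripts are within distance $L\sqrt d$. In this overview $L$ is a constant.

**Few gates behave nonlinearly.** A deletion typically changes every later value in the computation. However, only $O(d/\tau^2)$ arguments move by more than $\tau$. Linearizing a gate whose argument moves by $a$ creates an error $O(a^2)$. Linearizing all gates that move by less than $\tau$ therefore creates an error vector of norm $O(\tau\sqrt d)$, which is harmless for $\tau\approx\varepsilon/\sqrt d$.

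The counterfactual transcript is thus close to the original one plus $Jy$, for a sparse vector $y$. This vector lists the deletions and a nonlinear correction at each of $O(d^2/\varepsilon^2)$ gates. Each correction depends only on earlier ones, so we can compute them in chronological order. We call this *replaying* those gates.

**Two sketches of the Jacobian.** Replay requires finding the next gate that moves and estimating its displacement, without storing $J$ or scanning the gates. Reverse-mode differentiation gives a sketch $\Phi J$, from which we locate large coordinates of $Jy$. Forward-mode differentiation gives a sketch $J\Psi$, from which we estimate them.

**All deletion sets at once.** The vector $y$ depends on both sketches, and for some deletion sets the search may overlook gates. We handle $\Psi$ by a restricted isometry bound that holds for every relevant $y$. For $\Phi$, we observe that it affects the execution only through the list of overlooked gates. A failure has a witness consisting of $D$ and $O(d)$ such gates, and we take a union bound over witnesses.

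**Limitations.** Conditioning is a different assumption from stability, and we do not claim that it covers every stable circuit. For wide networks our bounds grow with the width, and ReLU gates are not covered. Our storage grows with $N+p$, where Gunn's grows with $n+p$; Theorem 4 shows that dependence on $N$ cannot be avoided. We report no experiments.

### 1.2 Related work

**Taylor sketches.** We take the problem formulation, and the idea of carrying stored forward derivatives through a later measurement, from [Gun26]. Liaw, Mehta, Velegkas and Zhou [LMVZ26] combine forward and reverse differentiation to reach overhead about $1/\varepsilon$. Their result assumes stability and concerns single deletions with a known measurement.

**Linear and Newton approximations.** Influence functions [KL17] and metagradients [IE25] linearize in the data weights, and [CGT+26] sketch the resulting influence matrix. Newton steps are analyzed in [RM20, RH26]. The fact that many small displacements leave a small remainder already appears in leave-one-out analyses such as [RM20]. For least squares, Izzo et al. [ISCZ21] reduce deletion to a $d\times d$ system using the stored hat matrix. For logistic regression on general data, we know of no earlier method with arbitrary accuracy, near-linear precomputation, and prediction time polynomial in $d$ and $\log n$.

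**Dynamic algorithms.** Change propagation re-executes the part of a computation that changes at all [AAB+20]. Our scheme replaces the number of changed values by squared Euclidean distance. Evaluating a nonlinearity at a few selected coordinates is familiar in model reduction [CS10]. Locating moved coordinates by sketches, while limiting the sketches' influence on the trajectory, is used in interior point methods [BLSS20].

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean for vectors and operator norms for matrices. A vector $y\in(\mathbb R^q)^N$ has blocks $y_1,\dots,y_N$. We write $y_Q$, $y_{<j}$ and $y_{\le j}$ for its restrictions, extended by zero. Matrices are indexed by blocks in the same way. The notation $\tilde O$ hides factors polylogarithmic in $qNLd/(\varepsilon\delta)$, where $\delta$ is the failure probability. As in [Gun26], real arithmetic and memory access have unit cost.

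### 2.2 Smooth circuits and machine learning

A *gate* is a differentiable map $g:\mathbb R^q\to\mathbb R^q$ such that $g$ and its Jacobian $g'$ are both 1-Lipschitz. A *smooth circuit* has gates $g_1,\dots,g_N$. Given a vector of *nudges* $z\in(\mathbb R^q)^N$, it computes
$$U_j=c_j+\sum_{i<j}M_{ji}V_i,\qquad V_j=g_j(U_j)+z_j .$$
The affine maps are implemented by a program of linear operations, which may share intermediate results. The *transcript* is $U(z)=(U_1,\dots,U_N)$.

The first $n$ gates are *inputs*, with $g_i=0$ and $U_i=0$. The downweight $w_i$ of example $i$ is the first coordinate of $z_i$. Thus $z=0$ is ordinary training and $z=\mathbf 1_D$ is training without $D$. All training randomness is fixed.

The learning algorithm $\mathcal A$ is an initial segment of the gates, and the parameters $\theta\in\mathbb R^p$ are affine in their values. The remaining gates form $\phi$, and they read $\mathcal A$ only through $\theta$. The last gate has $g_N=0$, and the output $f(z)$ is the first coordinate of $U_N(z)$. Precomputation is told an upper bound on $N$, but not $\phi$.

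Any twice continuously differentiable operation fits this model. Cut it off smoothly outside the range where it is used, divide it by a constant, and restore the constant in $M$. Our results hold for every choice of scaling.

The *size* of a circuit counts its inputs, its outputs, and the operations needed to evaluate it and write down each gate's Jacobian. Let $J(z)=\partial U/\partial z$. A product with $J(z)$ or its transpose takes $O(\mathrm{size})$ operations, by one forward or reverse pass of automatic differentiation. We abbreviate $J=J(0)$ and $u=U(0)$. The submatrix of $J$ on the gates of $\mathcal A$ is $J^{\mathcal A}$, and it does not depend on $\phi$.

## 3 The toolkit

### 3.1 Well-conditioned circuits

**Definition 1.** A smooth circuit is *$L$-conditioned at $D$* if
$$\|J(0)\|\le L,\qquad \|J(\mathbf 1_D)\|\le L,\qquad \|U(\mathbf 1_D)-U(0)\|\le L\sqrt{|D|}.$$

All three conditions hold if $\|J(t\mathbf 1_D)\|\le L$ for $t\in[0,1]$.

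A modulus of continuity for $f$ alone would not be enough. Let $\mathcal A(w)=\sum_iw_i^2a_i$ with $a_i\in\{\pm1\}^p$. Every coordinate satisfies $|f(w)|\le\|w\|^2$, even for complex $w$, yet single deletions reveal all $np$ signs.

The *remainder* of gate $j$ at a base point $z^*$ is
$$\rho_j^*(a)=g_j(U_j(z^*)+a)-g_j(U_j(z^*))-g_j'(U_j(z^*))\,a .$$
We apply remainders to vectors blockwise, and drop the star when $z^*=0$. The derivative of $\rho^*_j$ is 1-Lipschitz, and
$$\|(\rho_j^*)'(a)\|\le\min\{\|a\|,2\},\qquad \|\rho_j^*(a)\|\le\min\{\|a\|^2/2,\;2\|a\|\}.\tag{1}$$

**Lemma 1.** Let $J^*=J(z^*)$, $\Delta=U(z)-U(z^*)$ and $\Lambda=\operatorname{diag}\big((\rho_j^*)'(\Delta_j)\big)$. Then
$$\Delta=J^*\big(z-z^*+\rho^*(\Delta)\big),\qquad J(z)=J^*(I-\Lambda J^*)^{-1}.\tag{2}$$
Moreover, every vector $y$ satisfies
$$U\big(y-\rho(Jy)\big)=u+Jy.\tag{3}$$

*Proof.* Let $\Gamma=\operatorname{diag}(g_j'(U_j(z^*)))$. The matrix $M$ is strictly block lower triangular, and so is $J^*=(I-M\Gamma)^{-1}M$. Subtracting the equations of the two runs gives
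$$\Delta=M\big(\Gamma\Delta+\rho^*(\Delta)+z-z^*\big),$$
which is the first identity. The second follows from $I-M(\Gamma+\Lambda)=(I-M\Gamma)(I-J^*\Lambda)$.

For (3), take $z^*=0$ and $z=y-\rho(Jy)$. Then $Jy$ solves the displayed equation for $\Delta$. That equation is triangular, so its solution is unique. ∎

The next lemma is a Newton–Kantorovich estimate. It says that a bound on the Jacobian at one point controls a ball whose radius does not depend on the circuit's size or depth.

**Lemma 2.** If $\|J(z^*)\|\le L$ and $\|z-z^*\|\le1/(4L^2)$, then $\|U(z)-U(z^*)\|\le2L\|z-z^*\|$ and $\|J(z)\|\le2L$.

*Proof.* For $t\in[0,1]$ let $a(t)=\|U(z^*+t(z-z^*))-U(z^*)\|$. By (1) and (2),
$$a(t)\le L\|z-z^*\|+La(t)^2/2 .$$
This excludes $a(t)=1/L$. Since $a$ is continuous and $a(0)=0$, we have $a(1)<1/L$. The inequality now gives $a(1)\le2L\|z-z^*\|\le1/(2L)$. Hence $\|\Lambda J^*\|\le1/2$, and (2) gives $\|J(z)\|\le2L$. ∎

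### 3.2 Estimating displacements

Let $\Psi\in\mathbb R^{qN\times k}$ have independent $\mathcal N(0,1/k)$ entries. Let $\tilde J$ be the strictly block lower triangular part of $J\Psi\Psi^T$. We call $\tilde J$ *$(s,\gamma)$-accurate* if every submatrix of $\tilde J-J$ with at most $s$ block rows and $s$ block columns has norm at most $\gamma$.

**Lemma 3.** Suppose $\|J\|\le L$ and $\gamma\le1\le L$. There is an absolute constant $C$ such that $\tilde J$ is $(s,\gamma)$-accurate with probability at least $1-\delta/2$ whenever
$$k\ge CL^2\gamma^{-2}\log^2N\,\big(qs+s\log N+\log(2/\delta)\big).$$

*Proof.* Fix sets $Q,Q'$ of at most $s$ gates. Let $\Pi$ project onto the span of the rows of $J$ in $Q$ and the coordinate vectors in $Q'$. Its rank is at most $2qs$. The $Q\times Q'$ submatrix of $J(\Psi\Psi^T-I)$ has norm at most $L\|\Pi(\Psi\Psi^T-I)\Pi\|$.

For $m\le k$, the singular values of a $k\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [Ver12, Corollary 5.35]. A union bound over at most $(N+1)^{2s}$ pairs $Q,Q'$ therefore bounds all these submatrices by $\gamma/\lceil\log_2N\rceil$.

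To take the triangular part, group the pairs $i<j$ by the highest bit at which $i-1$ and $j-1$ differ. Each of the $\lceil\log_2N\rceil$ groups is a union of rectangles with disjoint rows and disjoint columns. Restricting a matrix to one group does not increase its norm. Summing over the groups proves the lemma. ∎

### 3.3 Locating displacements

We use a simple $\ell_2$ sampler built from subsampling and bit tests, in the spirit of [GSTV07, MW10]. Fix $A\ge1$ and $a\in(0,1]$. Label the coordinates of a vector by distinct strings of $b$ bits, and let $\nu=\lceil\log_2(32bA^2/a^2)\rceil$.

A *detector* is the following random linear map. Choose $\pi$ uniformly from $\{2^{-1},\dots,2^{-\nu}\}$. Independently for each coordinate $l$, let $\sigma_l$ be a random sign with probability $\pi$ and zero otherwise. On input $v$, for each bit position and each bit value, record the sum of $\sigma_lv_l$ over the labels having that value in that position. To *decode* these $2b$ sums, choose in each position the value whose sum is larger in magnitude, breaking ties toward zero.

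We need success probabilities to add up even when the detector is applied to different vectors.

**Lemma 4.** Let $l_1,\dots,l_m$ be distinct coordinates, with $m\le A^2$. Let $v^1,\dots,v^m$ be fixed vectors of norm at most $A$, with $|v^t_{l_t}|\ge a_t$ for numbers $a_t\in[a,1]$. With probability at least
$$\frac{\sum_ta_t^2}{64\,b\nu A^2},$$
there is a $t$ such that the detector applied to $v^t$ decodes to $l_t$.

*Proof.* Let $\pi_t$ be the largest power of two not exceeding $a_t^2/(16bA^2)$. It is one of the allowed values of $\pi$. Let $\mathcal E_t$ be the event that

1. $\pi=\pi_t$ and $\sigma_{l_t}\ne0$;
2. $\sigma_{l_{t'}}=0$ for all $t'\ne t$; and
3. each of the $2b$ sums for $v^t$, with coordinate $l_t$ omitted, has magnitude less than $a_t/2$.

Given the first condition, the second fails with probability at most $m\pi_t\le1/16$. The variances of the sums in the third add up to at most $b\pi_tA^2$, so it fails with probability at most $1/4$ by Chebyshev's inequality. Thus $\Pr[\mathcal E_t]\ge\pi_t/(2\nu)\ge a_t^2/(64b\nu A^2)$.

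On $\mathcal E_t$, every bit of $l_t$ is decoded correctly from $v^t$. The first two conditions make the events $\mathcal E_t$ disjoint. ∎

## 4 Data deletion

Section 4.1 presents the scheme and Section 4.2 adds certification. Section 4.3 bounds the condition number of gradient descent, and Section 4.4 gives lower bounds.

### 4.1 Our data deletion scheme

Fix integers $L,d\ge1$, an error $0<\varepsilon\le1/L$, and $\delta\in(0,1)$. Set
$$s=L^2d,\qquad B=\sqrt s,\qquad \tau=\frac{\varepsilon}{100LB}.$$
Detectors use the parameters $A=11LB$ and $a=\tau/(2\sqrt q)$.

> **Algorithm 1: $\mathsf{PRECOMPUTE}(\mathcal A)$**
>
> 1. Run $\mathcal A$ at $z=0$. Store $\theta$, and the description and argument $u_j$ of each gate.
> 2. Sample and store $\Psi$. Run one forward pass for each of its $k$ columns. Store the derivatives of $\theta$, and $(J\Psi)_j$ for each gate $j$ of $\mathcal A$.
> 3. Sample $k$ independent detectors on the transcript of $\mathcal A$, and stack them into a matrix $\Phi$. Compute and store $\Phi J^{\mathcal A}$, using one reverse pass per row.

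Prediction maintains a sparse vector $y$ together with $\Psi^Ty$ and, while inside $\mathcal A$, the vector $\Phi J^{\mathcal A}y$. To *examine* gate $j$ is to compute $x_j=(J\Psi)_j\Psi^Ty$. To *replay* it is to set $y_j=\rho_j(x_j)$ and add $j$ to a set $S$. If a replay makes $\|x_S\|>5B$, the algorithm aborts and returns $\bot$.

> **Algorithm 2: $\mathsf{PREDICT}(D,\phi)$**
>
> 1. Continue the stored run and forward passes through $\phi$, obtaining $u_j$ and $(J\Psi)_j$ for its gates.
> 2. Set $y\gets\mathbf 1_D$, $S\gets\emptyset$ and $j\gets n$.
> 3. Decode the detectors from $\Phi J^{\mathcal A}y$. Examine each gate of $\mathcal A$ after $j$ that contains a decoded coordinate. If some examined gate $i$ has $\|x_i\|>2\tau$, let $j$ be the first such gate, replay it, and repeat this step.
> 4. Examine the gates of $\phi$ in order, replaying each gate $i$ with $\|x_i\|>2\tau$.
> 5. Return the first coordinate of $u_N+x_N$.

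**Theorem 1.** There is a choice of $k=\tilde O(qL^8d^2/\varepsilon^2)$ such that, for every learning algorithm $\mathcal A$,

- precomputation takes $\tilde O(k\cdot\mathrm{size}(\mathcal A))$ operations,
- the storage is $\tilde O(k(qN+p))$ numbers, plus the descriptions of the gates,

and for every measurement $\phi$,

- prediction takes $\tilde O(k\cdot\mathrm{size}(\phi)+k^3)$ operations, plus $O(L^6d^2/\varepsilon^2)$ evaluations of single gates and their Jacobians,
- with probability at least $1-\delta$, the prediction is within $\varepsilon$ of $f(\mathbf 1_D)$ simultaneously for all $D$ with $|D|\le d$ at which $\phi\circ\mathcal A$ is $L$-conditioned.

For the analysis we may assume $\|J\|\le L$, since otherwise the last claim is vacuous. By Lemma 3, $\tilde J$ is $(s,\tau/25)$-accurate with probability at least $1-\delta/2$. **We fix such a $\Psi$ from now on.**

It helps to describe Algorithm 2 without its detectors. A *sweep* starts from $y=\mathbf 1_D$ and passes through the gates in order. At gate $j$ it forms $x_j=(\tilde Jy)_j$, which depends only on $y_{<j}$. A non-input gate is *active* if $\|x_j\|>2\tau$. The sweep replays some of the active gates, with the same abort rule, and *misses* the others. Algorithm 2 is a sweep, because $y$ is supported before $j$ whenever gate $j$ is examined.

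Let $Z$ be the set of missed gates. For the final value of $y$, define
$$\Delta=Jy,\qquad e=x-\Delta,\qquad \xi=y-\mathbf 1_D-\rho(\Delta).$$
By (3),
$$u+\Delta=U(\mathbf 1_D+\xi).\tag{4}$$
So a sweep describes an exact counterfactual run in which the gates make errors $\xi$. We first bound these errors.

**Lemma 5.** If a sweep reaches gate $j$, then

1. $\|y_{<j}\|\le11B$, and $\|e_Q\|\le\tau B$ for every $Q\subseteq[j]$ with $|Q|\le s$;
2. $\|\xi_{\le j}\|\le2\tau\|\Delta_{\le j}\|+6\tau B+3\|x_{Z\cap[j]}\|$;
3. $\|x_{S\cap[j]}\|\le2\|\Delta_{\le j}\|+\tau B$.

*Proof.* The sweep has not aborted before $j$, so (1) gives
$$\|y_{<j}\|\le\sqrt d+10B\le11B,\qquad \sum_{i<j}\|y_i\|\le d+\tfrac{25}2B^2\le14B^2 .$$
As in [CRT06], sort the blocks of $y_{<j}$ by decreasing norm and split them into groups of $s$. Each block outside the first group has norm at most the average in the preceding group. The norms of the groups therefore sum to at most $11B+14B^2/\sqrt s=25B$. Since $e_Q=((\tilde J-J)y_{<j})_Q$, accuracy gives $\|e_Q\|\le\tau B$. This proves part 1.

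Call $i\le j$ *bad* if $\|e_i\|>\tau$. Let $\bar e_i=\|e_i\|$ for bad $i$, and $\bar e_i=0$ otherwise. By part 1 there are fewer than $s$ bad gates, and so $\|\bar e\|\le\tau B$. Inputs have $\xi_i=0$. For the other gates we use (1).

- *Replayed and not bad.* Here $\|\Delta_i\|>\tau$, so $\|x_i\|\le2\|\Delta_i\|$. Hence $\|\xi_i\|=\|\rho_i(x_i)-\rho_i(\Delta_i)\|\le2\tau\|\Delta_i\|$.
- *Replayed and bad.* Here $\|x_i\|\le\|\Delta_i\|+\bar e_i$ and $\|\xi_i\|\le2\bar e_i$.
- *Inactive and not bad.* Here $\|\Delta_i\|\le3\tau$, so $\|\xi_i\|=\|\rho_i(\Delta_i)\|\le\frac32\tau\|\Delta_i\|$.
- *Inactive and bad.* Here $\|\Delta_i\|\le3\bar e_i$, so $\|\xi_i\|\le6\bar e_i$.
- *Missed.* Here $\|\xi_i\|\le2\|x_i\|+2\|e_i\|\le3\|x_i\|+2\bar e_i$.

Parts 2 and 3 follow by the triangle inequality. ∎

**Lemma 6.** With probability at least $1-\delta/2$ over $\Phi$, for every $D$ with $|D|\le d$, the gates missed by Algorithm 2 before it stops satisfy $\|x_Z\|\le2\tau B$.

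*Proof.* Let $Q$ be a nonempty set of at most $s$ gates of $\mathcal A$. The *scripted sweep* of $(D,Q)$ replays exactly the active gates outside $Q$. Call $(D,Q)$ *critical* if this sweep reaches the last gate of $Q$ and has $\|x_Q\|>2\tau B$. These notions do not depend on $\Phi$.

Call a critical pair *undetected* if, for every $i\in Q$, no detector applied to $J^{\mathcal A}y_{<i}$ decodes to a coordinate of gate $i$. Here $y$ comes from the scripted sweep.

Suppose the conclusion fails for $D$. Let $Q$ be the shortest initial segment of the missed gates with $\|x_Q\|>2\tau B$. Every missed gate has $\|x_i\|>2\tau$, so $|Q|\le s$. Up to the last gate of $Q$, Algorithm 2 agrees with the scripted sweep of $(D,Q)$. When it passes a gate $i\in Q$, its decoded coordinates come from $J^{\mathcal A}y_{<i}$. If one of them belonged to $i$, it would have replayed $i$. Thus $(D,Q)$ is critical and undetected.

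Now fix a critical pair. Lemma 5 gives $\|\Delta_Q\|\ge\|x_Q\|-\|e_Q\|>\tau B$. Discard the gates of $Q$ with $\|\Delta_i\|<\tau/2$, which leaves squared norm at least $\frac34\tau^2B^2$. For each remaining $i$, the vector $J^{\mathcal A}y_{<i}$ has norm at most $11LB=A$, and its $i$th block is $\Delta_i$. That block has a coordinate of magnitude at least
$$a_i=\min\{1,\|\Delta_i\|/\sqrt q\}\ge a .$$
Since $\tau B\le1$, we have $\sum_ia_i^2\ge3\tau^2B^2/(4q)$. By Lemma 4 and independence of the detectors, the pair is undetected with probability at most
$$\exp\Big(-\Omega\Big(\frac{k\tau^2}{qL^2b\nu}\Big)\Big).$$
There are at most $(N+1)^{2s}$ pairs. A union bound succeeds for some $k=\tilde O(qL^2s/\tau^2)=\tilde O(qL^8d^2/\varepsilon^2)$. ∎

*Proof of Theorem 1.*

**The error.** Assume the event of Lemma 6, and let the circuit be $L$-conditioned at $D$. We show by induction that $\|\Delta_{\le j}\|\le2B$ for every gate $j$ that the algorithm reaches. On the inputs $\Delta$ vanishes. If the claim holds for $j-1$, Lemma 5 gives
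$$\|\xi_{<j}\|\le4\tau B+6\tau B+6\tau B=16\tau B\le\frac1{4L^2}.$$
The first $j$ arguments of a run depend only on the nudges before $j$. So (4), and Lemma 2 at $z^*=\mathbf 1_D$, give
$$\|\Delta_{\le j}\|\le\|U(\mathbf 1_D+\xi_{<j})-u\|\le B+32L\tau B\le2B .$$
This completes the induction.

Part 3 of Lemma 5 now gives $\|x_{S\cap[j]}\|\le4B+\tau B\le5B$, so the algorithm never aborts. At $j=N$, part 2 gives $\|\xi\|\le16\tau B$. By (4) and Lemma 2,
$$\|u_N+x_N-U_N(\mathbf 1_D)\|\le\|e_N\|+2L\|\xi\|\le33L\tau B\le\varepsilon .$$

**The complexity of precomputation and storage.** Algorithm 1 makes $\tilde O(k)$ passes through $\mathcal A$. It keeps $\tilde O(qk)$ numbers per gate and $k+1$ numbers per parameter.

**The complexity of prediction.** Step 1 and the examinations in Step 4 take $O(k\cdot\mathrm{size}(\phi))$ operations. The abort rule limits the number of replays to $1+25B^2/(4\tau^2)=O(L^6d^2/\varepsilon^2)$. Each iteration of Step 3 examines at most $k$ gates at cost $O(qk)$ each. Updating the two sketches of $y$ costs $\tilde O(qk)$ per deletion or replay. These costs total $\tilde O(k^3)$. ∎

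### 4.2 Certifying the prediction

The bound $\|J(0)\|\le L$ concerns the run that took place, and it can be tested by power iteration. The other two parts of Definition 1 concern a run that we do not want to perform. Prediction can protect itself against their failure.

**Theorem 2.** After multiplying its costs by $\mathrm{poly}(L)$, the scheme of Theorem 1 can be given the following guarantee. For every $\phi$ with $\|J(0)\|\le L$, with probability at least $1-\delta$, for all $D$ with $|D|\le d$:

- the output is either $\bot$ or within $\varepsilon$ of $f(\mathbf 1_D)$;
- the output is not $\bot$ if $\phi\circ\mathcal A$ is $L$-conditioned at $D$.

*Proof.* Run the scheme with error parameter $\varepsilon'=10^{-6}L^{-6}\varepsilon$, so that $\tau B\le10^{-8}L^{-7}$. Assume the events of Lemmas 3 and 6, and suppose there is no abort.

Let $\beta=1/(1000L^3)$ and $Q=\{j\in S:\|x_j\|>\beta\}$, so $|Q|\le25s/\beta^2$. Let $\tilde\Lambda$ be block diagonal, with blocks $\rho_j'(x_j)$ on $Q$ and zero elsewhere. Write $\sigma$ for the smallest singular value. We return the prediction only if $Q$ is empty or
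$$\sigma(\tilde W)>\frac1{10L},\qquad\text{where }\tilde W=(I-\tilde\Lambda\tilde J)_{Q,Q}.$$
This positive definiteness test takes $\tilde O(k^3)$ operations.

**What the test measures.** Let $\Lambda=\operatorname{diag}(\rho_j'(\Delta_j))$, $W=I-\Lambda J$ and $W'=I-\tilde\Lambda J$. By (2) and (4), the matrix $\hat J=J(\mathbf 1_D+\xi)$ satisfies $\hat J=JW^{-1}$ and $W^{-1}=I+\Lambda\hat J$.

Every gate has $\|e_j\|\le\tau B\le\beta$. Every gate outside $Q$ has $\|x_j\|\le\beta$; for missed gates this follows from Lemma 6. Hence $\|\Lambda-\tilde\Lambda\|\le2\beta$. Splitting $Q$ into groups of at most $s$ gates shows that $\|(\tilde J-J)_{Q,Q}\|\le2\tau/\beta^2$. Therefore
$$\|W-W'\|\le\frac1{500L^2},\qquad \|\tilde W-W'_{Q,Q}\|\le\frac{4\tau}{\beta^2}\le\frac1{20L}.$$
The rows of $W'$ outside $Q$ are rows of the identity, so block inversion gives
$$\|(W'_{Q,Q})^{-1}\|\le\|W'^{-1}\|\le1+(1+2L)\|(W'_{Q,Q})^{-1}\| .$$

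**Soundness.** If the test passes, these bounds give $\|W'^{-1}\|\le61L^2$. Then $\|W^{-1}\|\le100L^2$ and $\|\hat J\|\le100L^3$. Since $y_N=0$, Lemma 5 gives $\|\Delta\|\le11LB$, and so $\|\xi\|\le34L\tau B\le\varepsilon'$. Apply Lemma 2 at $z^*=\mathbf 1_D+\xi$ with $100L^3$ in place of $L$. The prediction error is at most $\tau B+200L^3\varepsilon'\le\varepsilon$.

**Completeness.** If the circuit is $L$-conditioned at $D$, the proof of Theorem 1 shows that there is no abort and that $\|\xi\|\le1/(4L^2)$. Lemma 2 gives $\|\hat J\|\le2L$, so $\|W^{-1}\|\le5L$. If $Q$ is nonempty, then
$$\sigma(\tilde W)\ge\frac1{5L}-\frac1{500L^2}-\frac1{20L}>\frac1{10L}.\qquad∎$$

### 4.3 The conditioning of gradient descent

Suppose example $i$ has loss $\ell_i(X_i\theta)$, where $X_i$ is an $r\times p$ matrix. Assume that $\|\nabla\ell_i\|\le K$, that $\|\nabla^2\ell_i\|\le1$, and that $\nabla^2\ell_i$ is $K$-Lipschitz, for some $K\ge1$. The Hessian bound is a normalization, since a constant factor can be moved into the step size. For batches $I_1,\dots,I_T$, step size $\eta$, and decay factor $\gamma\in(0,1]$, training computes
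$$\theta_t=\gamma\Big(\theta_{t-1}-\eta\sum_{i\in I_t}(1-w_i)X_i^T\nabla\ell_i(X_i\theta_{t-1})\Big).$$
Each example occurs in at most $E\ge1$ batches. Let $h_t=\eta\|\sum_{i\in I_t}X_i^TX_i\|$, and call $H=\sum_th_t$ the *training time*. The measurement is $\psi(X_*\theta_T)$, where $\eta\|X_*\|^2\le1$ and both $\psi:\mathbb R^r\to\mathbb R$ and its gradient are 1-Lipschitz.

We use a circuit with $q=r+1$. It has one gate for $\psi$, and one for each pair $(t,i)$ with $i\in I_t$. The latter takes $(a,w_i)=(X_i\theta_{t-1},w_i)$ to $\chi(w_i)\nabla\ell_i(a)/(cK)$. Here $\chi$ is a fixed smooth, compactly supported function equal to $1-w$ on $[0,1]$, and $c$ is a large absolute constant. Unused coordinates are padded with zeros.

Let $F\ge1$ bound $\|\partial\theta_t/\partial\theta_{t'}\|$ for all $t'\le t$ and all $w$ on the segment from $0$ to $\mathbf 1_D$.

**Theorem 3.** This circuit is $L$-conditioned at $D$ with $L=O(K\sqrt E\,G)$, for each of the following values of $G$.

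- **(a)** For arbitrary losses, $G=(H+1)F$. One may always take $F=e^H$.
- **(b)** If the losses are convex and all $h_t\le2$, then $G=H+1$.
- **(c)** Suppose the losses are convex and all $h_t\le1/2$. Suppose also that for all $t$ and $i\in I_t$, we have $\nabla^2\ell_i\succeq\mu I$ on the segment joining the values of $X_i\theta_{t-1}$ in the two runs, where $0<\mu\le1$. Then $G=|D|E+1/\mu$, whatever the training time.

*Proof.* Let $X^{(t)}$ stack the matrices of batch $t$. Differentiating the run at $w\in[0,1]^n$ in a direction $z$ gives the linear system
$$\vartheta_0=0,\qquad \Delta_t=X^{(t)}\vartheta_{t-1},\qquad \vartheta_t=\gamma\big(\vartheta_{t-1}-\eta X^{(t)T}(C_t\Delta_t+\zeta_t)\big),\tag{5}$$
with $\Delta_{T+1}=X_*\vartheta_T$. The matrix $C_t$ is block diagonal with blocks $(1-w_i)\nabla^2\ell_i$. Ignoring padded coordinates, $\zeta_{t,i}=cKz_{t,i}-z_i\nabla\ell_i$, so $\|\zeta\|=O(K\sqrt E)\|z\|$.

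The derivative of the transcript consists of $\Delta$, at most $E$ copies of each $z_i$, and an output of magnitude at most $\|\Delta_{T+1}\|+\|z\|$. So a bound $\|\Delta\|=O(G)\|\zeta\|$ in (5) implies $\|J(w)\|=O(K\sqrt E\,G)$.

**Parts (a) and (b).** By Cauchy–Schwarz,
$$\|\vartheta_t\|\le F\sum_{t'}\sqrt{\eta h_{t'}}\,\|\zeta_{t'}\|\le F\sqrt{\eta H}\,\|\zeta\| .$$
Hence $\|\Delta\|^2\le F^2H(H+1)\|\zeta\|^2$. This holds along the whole segment, which suffices for Definition 1. The Jacobian of step $t$ is $\gamma(I-\eta X^{(t)T}C_tX^{(t)})$. Its norm is at most $1+h_t$ in general, and at most $1$ under the hypotheses of (b).

**Part (c).** We use an energy inequality of the kind behind the $H^\infty$ analysis of least mean squares [HSK96]. Since $0\preceq C_t\preceq I$ and $h_t\le1/2$,
$$\begin{aligned}\frac{\|\vartheta_t\|^2-\|\vartheta_{t-1}\|^2}{\eta}&\le-2\langle\Delta_t,C_t\Delta_t+\zeta_t\rangle+\tfrac12\|C_t\Delta_t+\zeta_t\|^2\\&\le-\langle\Delta_t,C_t\Delta_t\rangle+2\|\Delta_t\|\|\zeta_t\|+\|\zeta_t\|^2 .\end{aligned}$$
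Put $P=2\|\Delta\|\|\zeta\|+\|\zeta\|^2$. Summing shows that $\sum_t\langle\Delta_t,C_t\Delta_t\rangle\le P$, and that $\|\vartheta_t\|^2\le\eta P$ for every $t$.

By the first bound, the retained examples contribute at most $P/\mu$ to $\|\Delta\|^2$. By the second, each visit to a deleted example contributes at most $P$, and so does the measurement. Thus $\|\Delta\|^2\le(G+1)P$, which implies $\|\Delta\|\le3(G+1)\|\zeta\|$. This bounds $J(0)$ and $J(\mathbf 1_D)$.

The difference between the two runs also satisfies (5), with $w=\mathbf 1_D$. Now $C_t$ has blocks $(1-w_i)$ times the Hessian averaged over the segment, and $\zeta_{t,i}=-w_i\nabla\ell_i$ is evaluated in the original run. Since $\|\zeta\|\le K\sqrt{|D|E}$, the same inequality bounds the distance between the transcripts. ∎

**Corollary 7.** Let $X\in\mathbb R^{n\times p}$ have rows $X_i$, with labels $b_i\in\{\pm1\}$. For $\lambda>0$ let
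$$\theta^D=\arg\min_\theta\ \sum_{i\notin D}\log(1+e^{-b_iX_i\theta})+\tfrac\lambda2\|\theta\|^2,\qquad \kappa=1+\|X\|^2/\lambda .$$
There is an $R=\mathrm{poly}(d,\kappa,1/\varepsilon,\log(2n/\delta))$ and a scheme with precomputation $R(\mathrm{nnz}(X)+n+p)$, storage $R(n+p)$, and prediction time $Rp$. For each test row $X_*$ with $\|X_*\|\le\|X\|$, with probability at least $1-\delta$, it predicts $X_*\theta^D$ to error $\varepsilon$ for all $D$ with $|D|\le d$.

*Proof.* Use full batches with $\theta_0=0$, $\eta=1/\|X\|^2$ and $\gamma=1/(1+\eta\lambda)=1-1/\kappa$. For every $D$, the update is a $\gamma$-contraction with fixed point $\theta^D$. Stationarity gives $\|\theta^D\|\le\|X\|\sqrt n/\lambda$. After $T=\lceil\kappa\ln(2\kappa\sqrt n/\varepsilon)\rceil$ steps, the test logit is therefore within $\varepsilon/2$ of $X_*\theta^D$. Theorem 3(b), with $H=E=T$, gives $L=O(T^{3/2})$. Apply Theorem 1 with error $\min\{\varepsilon/2,1/L\}$. ∎

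**One-pass SGD.** Consider logistic loss with single-example batches, $\eta\|X_i\|^2\le1/2$, and logits bounded by a constant in both runs. Part (c) gives $L=O(d)$, regardless of the number, order, dimension and correlations of the examples.

**Neural networks.** Let $W$ be the first-layer matrix, and write the remaining weights as $\omega/\sqrt n$, so that they are trained on the average gradient. For an input $a_i$, take $X_i(W,\omega)=(Wa_i,\omega/\sqrt n)$. Let $\ell_i$ be the rest of the network followed by its loss. Suppose the loss is smooth, the labels are bounded, the activations are $\tanh$, and the upper weights pass through $\tanh$ before use. Then $r$ and the derivative bounds depend only on the hidden architecture and the loss.

If $\eta$ and $\|\sum_ia_ia_i^T\|$ are bounded, $T$ full-batch steps have $H=O(T)$. Part (a) then bounds $L$ independently of $n$ and the input dimension. All layers are trained, and one example can change its own prediction by a constant.

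**Comparison with stability.** Run one pass of SGD from $\theta_0=0$ with $\eta=1/2$ on $d$ copies of the loss $(\theta-1)^2/2$, and measure $\theta$. Then
$$f(w)=1-2^{-d}\prod_{i=1}^d(1+w_i).$$
The $d$th Taylor coefficient has Frobenius norm $2^{-d}/\sqrt{d!}$, so $\alpha(4\sqrt d)\ge2^d\sqrt{d^d/d!}\ge2^d$. The guarantee of [Gun26] therefore needs overhead at least $4^d$. The iterates stay in $[0,1]$, so we may modify the loss outside this interval to bound its gradient. Part (c) gives $L=O(d)$, and our overhead is polynomial.

### 4.4 Lower bounds

**Theorem 4.** Consider any scheme with the accuracy guarantee of Theorem 1, for $\delta=1/10$ and $\varepsilon\le1/10$. Allow it unlimited time and free shared randomness.

- **(a)** If $n\ge d^2/\varepsilon^2$, it must store $\Omega((N+p)d^2/\varepsilon^2)$ bits on circuits with $q=L=1$, $p=n$ and $N=n+1$.
- **(b)** It must store $\Omega(N)$ bits on circuits with $n=q=d$, $p=1$, $L=O(\sqrt d)$ and $N=\Theta(2^d)$.

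*Proof.* **(a)** Let $m=\lfloor d^2/(2\varepsilon^2)\rfloor\ge50d^2$. Let $\mathcal A(w)=Y(w_1,\dots,w_m)^T/\sqrt m$, where $Y$ is a uniformly random $p\times m$ sign matrix. Let $\phi$ read one parameter. Then $J$ has a single nonzero row, of norm 1, so the circuit is 1-conditioned at every $D$.

For each row of $Y$, choose a sign vector consistent to within $\varepsilon$ with all the scheme's answers, or an arbitrary one if none exists. If two sign vectors differ in $2d$ places, then they differ in the same direction on some set $D$ of size $d$. Their outputs on $D$ differ by $2d/\sqrt m>2\varepsilon$. So when the answers for a row are correct, we recover all but $2d\le m/25$ of its signs.

The average error probability per sign is thus at most $0.14$. The binary entropy of $0.14$ is below $0.6$, so Fano's inequality shows that the storage is at least $0.4\,pm$ bits.

**(b)** Take a uniformly random table of $2^{d-1}$ bits. Build a complete binary tree of depth $d-1$, with one gate per node. The root outputs $w\in\{0,1\}^d$. A node at depth $h$ passes on its parent's output if bit $h+1$ of that output selects this child, and outputs zero otherwise. A second binary tree computes the OR of the first output bits of those leaves whose table entry is 1. When $w_1=1$, the result is the entry addressed by $w_2,\dots,w_d$.

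Extend each gate smoothly using disjoint bumps around the Boolean points, so that its Jacobian vanishes at those points. Normalizing the gates puts a factor $O(\sqrt d)$ on the wires. At Boolean inputs we have $J(w)=M$, which has norm $O(\sqrt d)$. Also $U(0)=0$, and $U(\mathbf 1_D)$ has $O(d)$ nonzero blocks, each of norm at most $\sqrt{|D|}$. The circuit is therefore $O(\sqrt d)$-conditioned at every $D$. With probability $9/10$ the scheme's answers reveal the whole table, so Fano's inequality gives the bound. ∎

On the circuits in part (a), our prediction is bilinear in the stored numbers, so logarithmically many bits per number suffice. Theorems 1 and 4 thus determine the storage overhead to be $\tilde\Theta(d^2/\varepsilon^2)$ for constant $q$ and $L$. Part (b) rules out any general storage bound of the form $(n+p)\,\mathrm{poly}(q,L,d,1/\varepsilon,\log N)$.
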